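# Role of within-class geometry in the normalization of spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Bickel showed that normalizing the adjacency matrix of a symmetric, semi-sparse two class blockmodel reduces the within-class variance of the spectral embedding by a constant factor, at most four. We ask what this factor becomes when the nodes of a class are identically distributed but not exchangeable, so that a class may have any vertex-transitive internal geometry. Under explicit spectral conditions, the normalized variance does not depend on the geometry, while the unnormalized variance is inflated by a quantity related to intersections of random walks. The known constant is the smallest possible gain, and the gain is unbounded. For classes built on any vertex-transitive graph of bounded degree, the unnormalized method is consistent if and only if the fourth power of the diameter is negligible compared with the expected number of edges in the network. Along the way we obtain a perturbation bound that allows any rank and eigengaps far below the norm of the noise.

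## 1. Introduction

A community in a network usually has a shape of its own. The members of a research field are spread over neighboring topics, and the members of a social group over neighboring places. A stochastic blockmodel ignores this, because it lets every pair in a class link with the same probability.

Spectral clustering represents each node by its entries in the leading eigenvectors of the adjacency matrix $A$, or of its normalization $\tilde A=D^{-1/2}AD^{-1/2}$. Sarkar and Bickel [17] compared the two choices through the variance of the points in a class. For two symmetric classes in the semi-sparse regime, they found that normalization divides this variance by a constant between one and four.

Their metric is meaningful whenever the points of a class are identically distributed. Their calculation uses more, namely that the nodes of a class are exchangeable. We keep the first property, drop the second, and ask how much normalization can then gain. In our models the two population matrices are proportional, and their two leading eigenvectors are constant on each class. Any difference between the methods therefore comes from their response to noise.

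Let $n$ be the number of nodes and $d$ the expected degree. We show that the normalized variance keeps exactly its blockmodel value. The unnormalized variance grows with the mean squared inverse eigengap $\kappa$, and we find its asymptotic form when $\kappa\log n=o(d)$. If the classes are laid out on a bounded degree transitive graph of diameter $K$, then $\kappa\asymp1+K^4/n$, and the unnormalized method is consistent exactly when $K^4=o(nd)$. For $K^4\gg nd$ its eigenvectors become orthogonal to the class indicators, even if no edge joins the classes.

The difficulty is that the eigengap may be almost as small as $\sqrt{d/n}$. The noise has norm at least of order $\sqrt d$, and already in an Erdős–Rényi graph it shifts the top eigenvalue by about one [8]. We never compute the shift. By symmetry, all Katz scores [9] have the same median, and an induction over scales shows that they concentrate around it.

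Two cautions are in order. The results are asymptotic and rely on exact symmetry. Also, the variance formulas cover general transitive models, but the sharp threshold is proved only for the bounded degree construction.

## 2. Preliminaries and previous work

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and zero diagonal. The entries $A_{xy}=A_{yx}$, $x<y$, are independent Bernoulli$(P_{xy})$ variables, and $D$ is the diagonal matrix of degrees.

**Definition 2.1 (A homogeneous two class model).** We call $P$ *transitive* if it is invariant under a permutation group $\Gamma$ acting transitively on the nodes. It is a *homogeneous two class model* if, in addition, the nodes are split into nonempty classes $C_1,C_2$ which each element of $\Gamma$ either preserves or swaps.

The classes then have equal size. A node has expected degree $d=a+b$, with $a$ inside its class and $b$ outside. Let $v_1=\mathbf 1/\sqrt n$, and let $v_2$ equal $\pm1/\sqrt n$ according to the class. These are eigenvectors of $P/d$, with eigenvalues $\nu_1=1$ and $\nu_2=\nu:=(a-b)/d$. Complete them to an orthonormal eigenbasis $(v_k)$, with remaining eigenvalues $\nu_3\ge\dots\ge\nu_n$. Let $\Pi$ project onto the span of $v_1,v_2$, and put $\Pi^\perp=I-\Pi$.

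We write
$$W=A-P,\quad \Xi=D-dI,\quad L=dI-P,\quad L_A=D-A,\quad g=d(1-\nu_3).$$
For random variables, $X\sim Y$ means $X=Y(1+o_P(1))$, and $X\asymp_PY$ means that $X/Y$ and $Y/X$ are $O_P(1)$. The constants $c,C$ may change from line to line.

### 2.1. Quality metrics

Let the columns of $Q$ be orthonormal eigenvectors for the two algebraically largest eigenvalues, with ties broken by a fixed rule. As in [17], $d_{kk}^2$ is the mean squared distance of the rows of $Q$ in $C_k$ from their average. We pool the two classes:
$$S:=\frac n2(d_{11}^2+d_{22}^2)=\|\Pi^\perp Q\|_F^2=\frac12\|QQ^T-\Pi\|_F^2\in[0,2].$$
We write $\hat Q,\hat S$ for $A$ and $\tilde Q,\tilde S$ for $\tilde A$. The *gain* is $\hat S/\tilde S$.

A method is *consistent* if $S\to0$ in probability. The squared distance between the class centers is $4\|Q^Tv_2\|^2/n$, so it is $\sim4/n$ for every consistent method. If $S\to2$, it is negligible compared with the within-class variance.

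**Assumption 2.2.** For a constant $c_0<1$:

1. $\log n/d\to0$ and $p:=\max P_{xy}\to0$;
2. $\nu_3<1$ and $1-\nu\le c_0(1-\nu_3)$;
3. $n^{-1}\sum_{k\ge3}\nu_k^2/(1-\nu_k)\to0$.

Part 1 is the semi-sparse regime. Part 2 makes $v_2$ the second population eigenvector, but allows $\nu_3\to1$. Our results involve
$$\kappa=\frac1n\sum_{k\ge3}\frac1{(1-\nu_k)^2},\qquad \kappa_j=\frac1n\sum_{k\ge3}\frac{1+\nu_k}{(\nu_j-\nu_k)^2}\quad(j=1,2).$$
The traces of $P$ and $P^2$ give
$$\sum_k\nu_k=0,\qquad \frac1n\sum_k\nu_k^2\le\frac pd. \tag{2.1}$$
By Cauchy–Schwarz, part 3 therefore follows from part 1 whenever $\kappa=O(d)$.

Section 3 states the results. Section 4 proves the perturbation bound. Sections 5 and 6 treat the two methods, and Section 7 proves the threshold.

### 2.2. What previous work gives

The comparison in [17] was refined to limit theorems and error criteria by Tang and Priebe [20], Cape, Tang and Priebe [6], and Park and Hao [15]. These papers fix the rank of $P$, and the methods then have errors of the same order. Norm concentration [13] with the Davis–Kahan theorem allows any rank, but needs at least $g\gg\sqrt d$. Sharper perturbation results such as [1, 11, 14] are designed for low rank signals.

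Localization caused by weak disorder is a known phenomenon in Euclidean geometry. The closest work is [23], which finds a localization transition at scale $n^{3/5}$ at the upper spectral edge of band random graphs. Putting $K\asymp n/w$ and $d\asymp w$ for bandwidth $w$ in $K^4\asymp nd$ gives the same exponent, and we claim no novelty for it. Related Anderson Hamiltonians are studied in [4, 10]. What we add is the exact comparison of the two methods, for general transitive geometry, and a threshold common to all transitive graphs of bounded degree.

We will use the following results.

**Theorem A (Talagrand [19]).** Let $\omega$ have finitely many independent Bernoulli coordinates. For a set $\mathcal S$, let
$$\operatorname{dist}_T(\omega,\mathcal S)=\sup_{c\ge0,\ \|c\|\le1}\ \inf_{\omega'\in\mathcal S}\ \sum_{e:\,\omega_e\ne\omega'_e}c_e .$$
Then $\mathbb P(\mathcal S)\,\mathbb P(\operatorname{dist}_T(\omega,\mathcal S)\ge u)\le e^{-u^2/4}$.

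**Theorem B (matrix Bernstein inequality [22]).** If $Y_e$ are independent, centered, symmetric $n\times n$ matrices with $\|Y_e\|\le M$ and $\|\sum\mathbb EY_e^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum Y_e\Big\|\ge u\Big)\le2n\exp\{-u^2/(2v+2Mu/3)\}.$$

In particular, $\mathbb E\|W\|$ and $\mathbb E\|\Xi\|$ are $o(d)$ when $\log n/d\to0$.

**Theorem C (Tessera and Tointon [21]).** For each integer $j\ge1$ there are $c(j),C(j)>0$ with the following property. Let $\operatorname{Vol}(\varrho)$ be the size of a ball of radius $\varrho$ in a connected, locally finite vertex-transitive graph. If $\operatorname{Vol}(\varrho)\le c(j)\varrho^{j+1}$ for an integer $\varrho\ge1$, then
$$\operatorname{Vol}(\varrho')\le C(j)(\varrho'/\varrho)^j\operatorname{Vol}(\varrho)\quad\text{for all }\varrho'\ge\varrho.$$

Theorem C is needed only in Section 7.

## 3. Main results

Define
$$T_j=\sum_{k\ge3}\frac{v_kv_k^T}{d(\nu_j-\nu_k)},\qquad X=(T_1Wv_1,\ T_2Wv_2)\in\mathbb R^{2n}.$$

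**Theorem 3.1.** *Consider a homogeneous two class model satisfying Assumption 2.2, with $\kappa\log n/d\to0$. Then*
$$\hat S\sim\|X\|^2\asymp_P\frac\kappa d,\qquad \mathbb E\|X\|^2\sim\frac{\kappa_1+\kappa_2}{d}.$$
*If also $(1-\nu_3)^{-2}=o(n\kappa)$, then $\hat S\sim(\kappa_1+\kappa_2)/d$.*

**Theorem 3.2.** *Every homogeneous two class model satisfying Assumption 2.2 has*
$$\tilde S\sim\frac1d\Big(\frac1{\nu^2}-\frac12\Big).$$

**Corollary 3.3.** *Under Assumption 2.2 and $\kappa\log n/d\to0$,*
$$\frac{\hat S}{\tilde S}\asymp_P\kappa,\qquad \frac{\hat S}{\tilde S}\ge\frac{2(1+\nu^2)}{2-\nu^2}-o_P(1).$$

With $x=b/a$, the reciprocal of this lower bound is $\frac14+\frac32\frac{x}{1+x^2}$, the ratio found in [17]. Thus, among these models with a given $b/a$, the blockmodel is the least favorable to normalization.

We next give the classes a concrete geometry.

**Definition 3.4 (A cell model).** Let $\mathbb G$ be a connected vertex-transitive graph with $N$ vertices, degree $\Delta=O(1)$ and diameter $K\to\infty$. At each vertex place $m$ nodes of each class. Nodes at adjacent vertices link with probability $\alpha$ within a class and $\gamma\ge0$ across classes. No other pairs link. Thus
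$$n=2Nm,\qquad d=(\alpha+\gamma)\Delta m,\qquad \nu=\frac{\alpha-\gamma}{\alpha+\gamma}.$$
Let $0=\theta_1<\theta_2\le\dots\le\theta_N$ be the eigenvalues of $I-\operatorname{Adj}(\mathbb G)/\Delta$. We require $\alpha\to0$, $\log n/d\to0$, $1-\nu\le c_0\theta_2$ and $K^2=o(n)$.

**Theorem 3.5.** *In every cell model:*

*(a) Assumption 2.2 holds, and $\kappa\asymp1+K^4/n$.*

*(b) The unnormalized method is consistent if and only if $K^4/(nd)\to0$.*

*(c) If $K^4/(nd)\to\infty$, then $\hat S\to2$ in probability.*

By (a), Theorem 3.2 applies on both sides of the threshold.

**Remark (No edges between the classes).** Let $b=0$. In the range of Theorem 3.1, the gain is equivalent to $2d\|X\|^2$, whose mean is $\sim4\kappa_1$. For Erdős–Rényi classes $\kappa_1\to1$, and we recover the factor four. For a cycle of $N$ cells, $\sum_{k\ge2}\theta_k^{-2}\sim N^4/180$ gives
$$4\kappa_1\sim4\Big(1+\frac{N^4}{45n}\Big).$$
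In general, by [16, Theorem 1.5], $\kappa$ is comparable to the expected number of intersections of two lazy random walks on one class, with weights $P$, started together and run to the uniform mixing time.

## 4. The one class case

In this section $P$ is any transitive matrix with row sums $d>0$, and all constants are absolute. For $t>0$ put
$$G_t=(L+tI)^{-1},\qquad r(t)=\frac1n\operatorname{tr}G_t,\qquad \sigma(t)^2=\frac dn\operatorname{tr}G_t^2 .$$
A matrix commuting with $\Gamma$ has constant diagonal. Hence $(G_t)_{xx}=r(t)$ and $\|G_te_x\|^2=\sigma(t)^2/d$. Also, $\sigma$ is decreasing and $\sigma(t)\le\sqrt d/t$.

**Theorem 4.1.** *Let $0<\tau\le2d$, and let $q\ge7$ be an integer with $2^q\ge n\tau^2/d$. Suppose that*
$$\varepsilon:=\sqrt{r(\tau)\log n}+\sigma(\tau)\sqrt q+\sum_{i\ge1}\frac{\sigma(2^i\tau)}{\sqrt i}$$
*is below a sufficiently small absolute constant. Then there is a deterministic $z$ such that, with probability at least $1-n^{-20}-12\cdot2^{-q}$, we have $z>\|A\|$, and $R=(zI-A)^{-1}$ satisfies*
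$$\|\tau R\mathbf 1-\mathbf 1\|_\infty\le C\varepsilon,\qquad \|R-G_\tau\|\le\frac{C\varepsilon}\tau,\qquad \|R-G_\tau\|_F\le C\varepsilon\|G_\tau\|_F. \tag{4.1}$$

We begin with the standard effective resistance argument of [18].

**Lemma 4.2.** *There is a constant $C_0$ such that, if $\eta:=C_0\sqrt{r(\tau)\log n}\le1/2$, the event*
$$\Omega=\{\|\Xi\|\le\eta d,\ \ \|G_\tau^{1/2}(L_A-L)G_\tau^{1/2}\|\le\eta\}$$
*has probability at least $1-n^{-20}$.*

*Proof.* Write $L_A-L=\sum_{x<y}W_{xy}(e_x-e_y)(e_x-e_y)^T$. After conjugation by $G_\tau^{1/2}$, each term has norm at most $4r(\tau)$. The variance is at most $4r(\tau)\|G_\tau^{1/2}LG_\tau^{1/2}\|\le4r(\tau)$. Apply Theorem B. For the degrees, use the scalar Bernstein inequality and $r(\tau)\ge1/(4d)$. ∎

For $z>0$ define the Katz scores
$$\psi_z=\sum_{k\ge0}z^{-k-1}A^k\mathbf 1\in(0,\infty]^n .$$
If all entries are finite, then $z>\|A\|$ by Perron–Frobenius, and $\psi_z=(zI-A)^{-1}\mathbf 1$.

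By transitivity, the lower median of $\psi_z(x)$ does not depend on $x$. For each graph, $\psi_z(x)$ is continuous as a map of $z$ into $(0,\infty]$, is strictly decreasing where finite, and runs from $\infty$ to $0$. The median is a minimum of maxima of finitely many such functions, so it has the same properties. Let $z(t)$ be the point where it equals $1/t$, and put
$$h_t=t\,\psi_{z(t)},\qquad \mathcal G_t=\Omega\cap\{1/3\le h_t(x)\le3\text{ for all }x\}.$$
Every entry of $h_t$ has median one. Since $1/z\le\psi_z\le1/(z-n)$ for $z>n$, we have $h_t\to\mathbf 1$ as $t\to\infty$, uniformly over all graphs.

On $\mathcal G_t$, write $h=h_t$, $R=(z(t)I-A)^{-1}$ and $H=\operatorname{diag}(h)R^{-1}\operatorname{diag}(h)$. The off-diagonal entries of $H$ are $-A_{xy}h_xh_y$, and its row sums are $th_x$. Therefore
$$f^THf'=\sum_{x<y}A_{xy}h_xh_y(f_x-f_y)(f'_x-f'_y)+t\sum_xh_xf_xf'_x. \tag{4.2}$$
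This is the conjugation by the landscape function of [7, 3].

A lower bound on $H$ controls $H^{-1}$, but not directly $H^{-2}$. The next lemma bridges the difference by truncation at level sets, as in Stampacchia's method.

**Lemma 4.3.** *If $t\ge\tau$, then on $\mathcal G_t$ we have $\|Re_x\|^2\le C\sigma(t)^2/d$ for every $x$.*

*Proof.* By (4.2) and the definition of $\Omega$, $H\succeq(L+tI)/18$. It suffices to bound $\|\phi\|$, where $\phi=H^{-1}e_x\ge0$. For $i\ge0$ let $s_i$ be the $2^i$th largest entry of $\phi$, with $s_i=0$ if $2^i>n$. Put $\delta_i=s_i-s_{i+1}$.

For $2^i\le n$ let $f=\min\{(\phi-s_{i+1})_+,\delta_i\}$. This is a nondecreasing 1-Lipschitz function of $\phi$, and $0\le f\le\phi$. By (4.2),
$$f^THf\le f^TH\phi=f_x\le\delta_i .$$
Moreover, $\|f\|^2\ge2^i\delta_i^2$, and $f$ has fewer than $2^{i+1}$ nonzero entries.

Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $L$, and let $k_i=\lceil n2^{-i-2}\rceil$. The spectral projection $E$ onto eigenvalues strictly below $\mu_{k_i}$ has constant diagonal, at most $2^{-i-2}$. Its principal submatrix on the support of $f$ thus has trace at most $1/2$, so $f^TEf\le\|f\|^2/2$. It follows that $f^THf\ge(\mu_{k_i}+t)\|f\|^2/36$, and hence
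$$\delta_i\le36\cdot2^{-i}/(\mu_{k_i}+t).$$
Since $s_i=\sum_{j\ge i}\delta_j$, Young's convolution inequality and the monotonicity of $\mu_k$ give
$$\|\phi\|^2\le\sum_i2^is_i^2\le C\sum_i2^i\delta_i^2\le C\sum_i\frac{2^{-i}}{(\mu_{k_i}+t)^2}\le\frac Cn\sum_k\frac1{(\mu_k+t)^2}.\qquad∎$$

**Lemma 4.4.** *If $t\ge\tau$ and $\mathbb P(\mathcal G_t)\ge3/4$, then for all $x$ and $u>0$,*
$$\mathbb P(\mathcal G_t,\ |h_t(x)-1|\ge u)\le6\exp\{-cu^2/\sigma(t)^2\}.$$

*Proof.* The quantity $h_t(x)$ is a sum of positive weights over walks from $x$. For $A\in\mathcal G_t$, the walks using an edge $e=\{y,y'\}$ have total weight at most $c_e=R_{xy}h_{y'}+R_{xy'}h_y$. Thus, for every other graph $A'$,
$$h_t(x;A')\ge h_t(x;A)-\sum_{e\in A\setminus A'}c_e .$$
By Lemma 4.3, $\sum_{e\in A}c_e^2\le18\sum_yD_{yy}R_{xy}^2\le C\sigma(t)^2$. Theorem A now gives, for every $s$,
$$\mathbb P(h_t(x)\le s)\ \mathbb P(\mathcal G_t,\ h_t(x)\ge s+u)\le\exp\{-cu^2/\sigma(t)^2\}.$$
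For $s=1$ the first factor is at least $1/2$. For $s=1-u$ the second is at least $1/4$. ∎

**Lemma 4.5.** *If $\|h_t-\mathbf 1\|_\infty\le0.1$ on an event of probability greater than $1/2$, then $1/3\le h_{t/2}\le3$ on that event.*

*Proof.* On the event, $R$ is nonnegative with row sums in $[0.9/t,1.1/t]$. So the entries of
$$\psi_{z(t)-0.7t}=\sum_{k\ge0}(0.7t)^kR^{k+1}\mathbf 1$$
lie in $[2.4/t,4.8/t]$. The median at $z(t)-0.7t$ therefore exceeds $2/t$, which places $z(t/2)$ between $z(t)-0.7t$ and $z(t)$. By monotonicity, $0.45\le h_{t/2}\le2.4$ on the event. ∎

*Proof of Theorem 4.1.* Write $h_i,\sigma_i,\mathcal G_i$ for the objects at $t_i=2^i\tau$, and let $\operatorname{osc}$ denote maximum minus minimum. Put
$$i^*=2i+q,\qquad u_i=C_1\sigma_i\sqrt{i+q}.$$
For every $i\ge0$,
$$u_i+u_{i^*}+u_{i^{**}}+\dots\le C\varepsilon. \tag{4.3}$$
Indeed, at most one index in this sum is below $q$, and it contributes at most $C\sigma_0\sqrt q$. An index $j\ge q$ contributes at most $C\sum_{j/2<k\le j}\sigma_k/\sqrt k$, and these ranges are disjoint.

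Let $\mathcal B_i$ be the event that $|h_i(x)-1|>u_i$ for more than $n2^{-4(i+q)}$ nodes. For $C_1$ large, Lemma 4.4 and Markov's inequality give
$$\mathbb P(\mathcal G_i\cap\mathcal B_i)\le6\cdot2^{-i-q}\quad\text{whenever }\mathbb P(\mathcal G_i)\ge3/4. \tag{4.4}$$

Choose $i_0$ so that $\|\log h_i\|_\infty\le\varepsilon$ for all graphs and all $i\ge i_0$. Set $\mathcal E_i=\Omega\setminus\bigcup_{i\le j<i_0}\mathcal B_j$. We prove by downward induction from $i_0$ that
$$\mathbb P(\mathcal E_i)\ge\mathbb P(\Omega)-12\cdot2^{-i-q},$$
and that on $\mathcal E_i$,
$$\|\log h_j\|_\infty\le C_2\varepsilon\ \ (j\ge i),\qquad \operatorname{osc}\log h_j\le\operatorname{osc}\log h_{j^*}+Cu_j\ \ (i\le j<i_0). \tag{4.5}$$

Assume this for $i+1$. For small $\varepsilon$, Lemma 4.5 gives $\mathcal E_{i+1}\subset\mathcal G_i$. Hence $\mathbb P(\mathcal G_i)\ge3/4$, and (4.4) gives the probability bound at $i$.

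Now work on $\mathcal E_i\subset\mathcal G_i\cap\mathcal G_{i^*}$. Put $z=z(t_i)$, $z^*=z(t_{i^*})>z$ and $R^*=(z^*I-A)^{-1}$. The matrix $J=\operatorname{diag}(R^*\mathbf 1)^{-1}R^*$ is stochastic. The resolvent identity gives, entrywise,
$$\psi_z/\psi_{z^*}=\mathbf 1+\frac{z^*-z}{t_i}\,Jh_i. \tag{4.6}$$
By Lemma 4.3 and $2^q\ge n\tau^2/d$, each row of $J$ has squared norm at most
$$Ct_{i^*}^2\sigma_{i^*}^2/d\le C\sigma_i^2\,2^{4(i+q)}/n .$$
Applying Cauchy–Schwarz on the exceptional nodes, we get $\|Jh_i-\mathbf 1\|_\infty\le u_i+C\sigma_i\le Cu_i$.

Adding a positive constant to a positive vector does not increase the oscillation of its logarithm. So (4.6) proves the second inequality in (4.5) for $j=i$. Iterating it and using (4.3) gives $\operatorname{osc}\log h_i\le C\varepsilon$. The entries of $Jh_i$ are averages of those of $h_i$ and are within $C\varepsilon$ of one, so $\|\log h_i\|_\infty\le C\varepsilon$. This constant does not depend on $C_2$, which closes the induction.

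On $\mathcal E_0$ we have the first bound in (4.1), with $z=z(\tau)$. Together with (4.2) and $\Omega$, it shows that $H$ lies between $(1\pm C\varepsilon)(L+\tau I)$. Thus
$$R=\operatorname{diag}(h_\tau)\,G_\tau^{1/2}(I+Z)G_\tau^{1/2}\operatorname{diag}(h_\tau),\qquad\|Z\|\le C\varepsilon .$$
The other two bounds follow, since $\|G_\tau^{1/2}ZG_\tau^{1/2}\|_F\le\|Z\|\,\|G_\tau\|_F$. ∎

## 5. Analysis of the unnormalized method

We return to two classes under Assumption 2.2, and write $G=G_g$ and $\sigma=\sigma(g)$. By (2.1), $\nu_3\ge-2/(n-2)$, and all but $o(n)$ of the $\nu_k$ are $o(1)$. With the assumption this gives, for $j\le2<k$,
$$\nu\ge c,\qquad \nu_j-\nu_k\asymp1-\nu_k,\qquad 2b\le g\le2d,\qquad \kappa_j\asymp\kappa\ge c .$$
The first two eigenvalues of $G$ are at most twice the third, so also
$$r(g)\le C/d,\qquad\sigma^2\asymp\kappa/d. \tag{5.1}$$

The next two lemmas serve both methods. The first uses the fact that $gG$ has an eigengap of constant order.

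**Lemma 5.1.** *Let $M$ be symmetric with $\|M-gG\|\le\delta$, where $\delta$ is small, and let $Q$ hold its top two eigenvectors. Suppose that $\|\Pi^\perp(M-gGYG)v_j\|\le\rho$ for $j=1,2$ and some matrix $Y$. Then*
$$\|\Pi^\perp Q\|_F=(1+O(\delta))\Big(\sum_{j=1}^2\|T_jYv_j\|^2\Big)^{1/2}+O(\rho).$$
*In particular, taking $Y=0$, $\|\Pi^\perp Q\|_F=O(\delta)$.*

*Proof.* The eigenvalues $w_k=g/(g+d(1-\nu_k))$ of $gG$ satisfy $w_1,w_2\ge1/(1+c_0)$ and $w_k\le1/2$ for $k\ge3$. By the Davis–Kahan theorem, the range of $Q$ is the graph of a map $\Theta:\operatorname{ran}\Pi\to\operatorname{ran}\Pi^\perp$ of norm $O(\delta)$. Hence $\|\Pi^\perp Q\|_F=(1+O(\delta))\|\Theta\|_F$.

Invariance of this graph means $\Pi^\perp M(v_j+\Theta v_j)=\Theta\Pi M(v_j+\Theta v_j)$. Therefore
$$(w_jI-gG)\Theta v_j=\Pi^\perp Mv_j+O(\delta\|\Theta\|).$$
The operator on the left has a bounded inverse on $\operatorname{ran}\Pi^\perp$. In the eigenbasis one checks that this inverse maps $\Pi^\perp gGYGv_j$ to $T_jYv_j$. ∎

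**Lemma 5.2.** *Let $Y=\sum_eW_ey_e$, where the $y_e$ are deterministic vectors. Let $\Sigma$ be its covariance and $s^2=\operatorname{tr}\Sigma$. If $\max\|y_e\|=o(s)$, then $\|Y\|^2\asymp_Ps^2$. If also $\|\Sigma\|=o(s^2)$, then $\|Y\|^2\sim s^2$.*

*Proof.* Expanding the square gives
$$\operatorname{Var}\|Y\|^2\le2\operatorname{tr}\Sigma^2+s^2\max\|y_e\|^2,$$
which proves the second claim. For the first, the upper bound is Markov's inequality, and it remains to consider subsequences with $\|\Sigma\|\ge cs^2$. There the component of $Y$ along a top eigenvector of $\Sigma$ is asymptotically normal by Lindeberg's theorem. So $s/\|Y\|=O_P(1)$. ∎

We will also use a covariance bound. If $Y_x=n^{-1/2}\sum_yc_{xy}W_{xy}$ with $|c_{xy}|\le1$, then
$$\operatorname{Var}(f^TY)\le\frac1n\sum_{x<y}P_{xy}(|f_x|+|f_y|)^2\le\frac{2d}n\|f\|^2. \tag{5.2}$$
If only pairs in different classes occur, $d$ can be replaced by $b$.

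### 5.1. Derivation of the variance formula

*Proof of Theorem 3.1.* Apply Theorem 4.1 with $\tau=g$ and $q=\lceil20\log_2n\rceil$. Since $\sigma\to0$, we have $g\ge\sqrt{d/n}$, and so $\sigma(2^ig)\le\min\{\sigma,2^{-i}\sqrt n\}$. With (5.1), this gives $\varepsilon\le C\sigma\sqrt{\log n}\to0$.

Let $\mathcal F$ be the event that $\Omega$, $z>\|A\|$ and (4.1) hold. It is invariant under $\Gamma$ and has probability $1-O(n^{-20})$.

*Linearization.* Fix $j\in\{1,2\}$. Put $\Psi(A)=g(R-G-GWG)v_j$ on $\mathcal F$, and $\Psi=0$ elsewhere. The vector $\mathbb E\Psi$ is invariant under the subgroup preserving the classes, which is transitive on each class. Hence $\Pi^\perp\mathbb E\Psi=0$. By the Efron–Stein inequality,
$$\mathbb E\|\Pi^\perp\Psi\|^2\le\frac12\sum_e\mathbb E\|\Psi(A)-\Psi(A^e)\|^2,$$
where $A^e$ has the pair $e$ resampled. Since $\|\Psi\|\le Cn^{3/2}$, outcomes with $A$ or $A^e$ outside $\mathcal F$ contribute $O(n^{-15})$.

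Suppose both graphs lie in $\mathcal F$ and differ at $e=\{x,y\}$. Let $R'$ be the resolvent of $A^e$. By the resolvent identity, $\pm(\Psi(A)-\Psi(A^e))$ is the sum of
$$(gR'v_j)_y\,(R-G)e_x+\big(g(R'-G)v_j\big)_y\,Ge_x \tag{5.3}$$
and the same expression with $x,y$ exchanged. Since $R'$ is nonnegative, $|(gR'v_j)_y|\le2/\sqrt n$.

Given $A$, the two graphs differ with probability at most $A_{xy}+P_{xy}$. These numbers have row sums at most $3d$ on $\mathcal F$. The first terms in (5.3) therefore contribute at most
$$\frac{Cd}n\,\mathbb E\big[1_{\mathcal F}\|R-G\|_F^2\big]\le C\varepsilon^2\sigma^2 .$$
For the second terms, condition on $A^e$ instead and use $\|Ge_x\|^2=\sigma^2/d$. They contribute at most
$$C\sigma^2\,\mathbb E\big[1_{\mathcal F}\|g(R-G)v_j\|^2\big]\le C\varepsilon^2\sigma^2.$$
Thus $\|\Pi^\perp\Psi\|=o_P(\sigma)$. Lemma 5.1, with $M=gR$ and $Y=W$, gives
$$\hat S^{1/2}=(1+o_P(1))\|X\|+o_P(\sigma). \tag{5.4}$$

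*The linear term.* Let $P^{\rm out}$ retain the entries of $P$ between the classes. Summing over pairs,
$$\mathbb E\|T_jWv_j\|^2=(1+O(p))\Big(\frac{\kappa_j}d-1_{\{j=2\}}\frac2n\operatorname{tr}(T_2^2P^{\rm out})\Big).$$
We have $\|T_j\|\le C/g$, $\|T_j\|_F^2\le Cn\kappa/d^2$, $\|P^{\rm out}\|=b$ and $\|P^{\rm out}\|_F^2\le nbp$. If $b\le1$, the trace term is $O(\kappa/d^2)$. If $b>1$, it is $O(\sqrt{\kappa bp}/(gd))=O(\sqrt{\kappa p}/d)$. In both cases it is $o(\kappa/d)$, which proves the formula for $\mathbb E\|X\|^2$.

By transitivity $\|T_je_x\|^2\le C\kappa/d^2$, so the coefficient of each $W_e$ in $X$ has squared norm $O(\kappa/(nd^2))$. By (5.2), the covariance of $X$ has norm at most $C/(nd(1-\nu_3)^2)$. Lemma 5.2 and (5.4) give the remaining claims. ∎

## 6. Analysis of the normalized method

For $A$, we had to construct a diagonal matrix that turns $zI-A$ into a Laplacian form. For $\tilde A$ such a matrix is explicit.

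*Proof of Theorem 3.2.* Work on $\Omega$ with $\tau=g$. By (5.1), $\eta\to0$. Put
$$B=(I+\Xi/d)^{1/2},\qquad Z=G^{1/2}(\Xi-W+g\Xi/d)G^{1/2}.$$
Then $\|B-I\|\le\eta$ and $\|Z\|\le2\eta$. Since $d(I-\tilde A)=B^{-1}L_AB^{-1}$ and $L_A-L=\Xi-W$,
$$M:=g\big(d(I-\tilde A)+gI\big)^{-1}=B\,(gG)^{1/2}(I+Z)^{-1}(gG)^{1/2}B. \tag{6.1}$$
In particular $\|M-gG\|=O(\eta)$.

*Linearization.* Split $\Xi=\Xi^{\rm in}+\Xi^{\rm out}$ according to edges within and between the classes. Then
$$(\Xi-W)v_1=0,\qquad(\Xi-W)v_2=2\Xi^{\rm out}v_2. \tag{6.2}$$
By (5.2), $\mathbb E\|\Xi v_j\|^2\le2d$ and $\mathbb E\|G^{1/2}\Xi^{\rm out}v_2\|^2\le2b\,r(g)\le Cg/d$. Hence $\|\Xi v_j\|/d$ and $\|Zv_j\|$ are $O_P(d^{-1/2})$.

Expand (6.1) in $\Xi/d$ and $Z$, and apply it to $v_j$. In every nonlinear term, the rightmost perturbation acts on a bounded multiple of $v_j$. These terms therefore total $O_P(\eta d^{-1/2})$. The linear term is
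$$\frac{g}{2d}(\Xi G+G\Xi)-gG(\Xi-W+g\Xi/d)G=gGYG,\qquad Y=W-\frac{P\Xi+\Xi P}{2d}.$$
So Lemma 5.1 applies with $\rho=o_P(d^{-1/2})$.

*The linear term.* From (6.2),
$$T_1Yv_1=\frac{\Pi^\perp\Xi v_1}{2d},\qquad T_2Yv_2=\frac{\Pi^\perp\Xi v_2}{2d}+T_2w,\qquad w=\big((1-\nu)\Xi-2\Xi^{\rm out}\big)v_2 .$$
The small denominators have canceled, except in $T_2w$. Since $1-\nu=2b/d$, (5.2) bounds the covariance of $w$ by $Cb/n$. Using $b\le d(1-\nu_k)$ for $k\ge3$, we get
$$\mathbb E\Big\|T_2w-\frac w{d\nu}\Big\|^2\le\frac{Cb}{nd^2}\Big(1+\sum_{k\ge3}\frac{\nu_k^2}{(1-\nu_k)^2}\Big)\le\frac C{nd}\Big(1+\sum_{k\ge3}\frac{\nu_k^2}{1-\nu_k}\Big)=o(1/d).$$
By (5.2), dropping $\Pi^\perp$ costs $O(1/(nd))$ in mean square. Up to $o_P(d^{-1/2})$, the two vectors are thus
$$\frac{\Xi v_1}{2d}\qquad\text{and}\qquad\frac1d\Big[\Big(\frac1\nu-\frac12\Big)\Xi^{\rm in}-\Big(\frac1\nu+\frac12\Big)\Xi^{\rm out}\Big]v_2 .$$
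By Lemma 5.2 and (5.2), their squared norms are equivalent to $1/(4d)$ and
$$\frac1{d^2}\Big[\Big(\frac1\nu-\frac12\Big)^2a+\Big(\frac1\nu+\frac12\Big)^2b\Big]=\frac1d\Big(\frac1{\nu^2}-\frac34\Big).$$
Adding them proves the theorem. ∎

*Proof of Corollary 3.3.* The order of the gain follows from Theorems 3.1 and 3.2. For the lower bound, fix $\delta>0$ and let $E$ project onto the $v_k$ with $k\ge3$ and $|\nu_k|\le\delta$. By (2.1), $I-E$ has rank $o(n)$. So (5.2) and Lemma 5.2 give $\|EWv_j\|^2\sim\|Wv_j\|^2\sim d$. Therefore
$$\|T_jWv_j\|^2\ge\frac{1-o_P(1)}{d(\nu_j+\delta)^2}.$$
Letting $\delta\downarrow0$ gives $d\hat S\ge1+\nu^{-2}-o_P(1)$. Divide by $d\tilde S$. ∎

## 7. Analysis of cell models

### 7.1. The spectrum and the consistent regime

Theorem C, with $\varrho'=K$, gives
$$\operatorname{Vol}(\varrho)\ge c\min\{\varrho^{j+1},\ N(\varrho/K)^j\},\qquad1\le\varrho\le K,\quad j\in\{1,3\}. \tag{7.1}$$
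We turn this into an eigenvalue count by the embedding argument of [12]. Let $\mathcal N(\theta)=\#\{k:\theta_k\le\theta\}$.

**Lemma 7.1.** *We have $\theta_2>1/(4\Delta K^2)$, and for $\theta\ge\theta_2$ and $j\in\{1,3\}$,*
$$\mathcal N(\theta)\le C\big(N\theta^{(j+1)/2}+(K^2\theta)^{j/2}\big).$$

*Proof.* Let $E$ project onto the eigenvalues at most $\theta$, so that $E_{xx}=\mathcal N(\theta)/N$. By transitivity,
$$\sum_{y\sim x}\|E(e_x-e_y)\|^2\le2\Delta\theta E_{xx}.$$
The triangle inequality along a path then gives $E_{xy}\ge\frac34E_{xx}$ whenever $y$ is within distance $\varrho=(4\Delta\theta)^{-1/2}$ of $x$. Since $E_{xx}=\sum_yE_{xy}^2$, we obtain $\mathcal N(\theta)\le\frac{16}9N/\operatorname{Vol}(\varrho)$.

For $\varrho=K$ this is less than two, which proves the first claim. The second follows from (7.1) if $\varrho\ge1$, and from $\mathcal N\le N$ otherwise. ∎

Summing over dyadic ranges gives, for $s\ge\theta_2$,
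$$\sum_{k\ge2}\frac1{\theta_k}\le C(N\log K+K^2),\qquad\sum_k\frac1{(s+\theta_k)^2}\le C\Big(N\log K+\frac{K^3}{\sqrt s}\Big). \tag{7.2}$$
Here $N\log K=o(n)$, because $m\ge d/(2\Delta)\gg\log n$.

*Proof of Theorem 3.5(a).* The eigenvalues of $P/d$ are $1-\theta_k$, $\nu(1-\theta_k)$ and zeros. For $K\ge4$, the graph $\mathbb G$ has an induced pair of disjoint edges, so $\theta_2<1$ by interlacing. Hence $\nu\ge1-c_0$, $\nu_3=1-\theta_2$ and $1-\nu(1-\theta_k)\ge\nu\theta_k$. Now (7.2) yields Assumption 2.2 and $\kappa\le C(1+K^4/n)$.

For the lower bound we may suppose $K^4\ge n$. Then $N=o(K^4)$, and (7.1) gives $\operatorname{Vol}(K/4)\ge cN$. Considering the balls around the two ends of a diameter, we see that the distance to one end has variance at least $cK^2$. Using it as a test function gives
$$\theta_2\le C/K^2\qquad\text{when }K^4\ge n. \tag{7.3}$$
Thus $\kappa\ge\theta_2^{-2}/n\ge cK^4/n$. ∎

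*Proof of sufficiency in Theorem 3.5(b).* Let $y=K^4/(nd)\to0$ and $\chi=ng^2/d=nd\theta_2^2$. By Lemma 7.1, $\chi\ge c/y\to\infty$. By (7.2),
$$\sigma(2^ig)^2\le\frac Cd+C\,2^{-i/2}y^{3/4}\chi^{-1/4}\qquad(i\ge0).$$
Also $\sigma(2^ig)\le2^{-i}\sqrt n$, which we use for $i>2\log_2n$.

Apply Theorem 4.1 with $\tau=g$ and $q=\lceil\log_2\chi\rceil=O(\log n)$. The bounds above give
$$\varepsilon\le C\sqrt{\log n/d}+Cy^{3/8}+o(1)\to0 .$$
Since $q\to\infty$, (4.1) holds with probability tending to one. On that event Lemma 5.1 gives $\hat S=O(\varepsilon^2)$. ∎

### 7.2. The inconsistent regime

For the converse we compare the response of the top eigenvalues to a small change in the edge probabilities with the statistical size of that change. The idea is in the spirit of Aizenman and Wehr [2]. Write $\hat\Pi=\hat Q\hat Q^T$.

**Lemma 7.2.** *Let Assumption 2.2 hold with $\nu\to1$. Let $f\in[0,1]^n$ be deterministic, with $(f_x-f_y)^2\le\omega/\sqrt{nd}$ whenever $P_{xy}>0$, where $\omega=O(1)$. Put*
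$$F=\operatorname{diag}(f),\qquad U=\operatorname{tr}(F\hat\Pi),\qquad V=\|(I-\hat\Pi)F\hat Q\|_F^2 .$$
*If $\omega\to0$ or $\operatorname{Var}U\to0$, then $\mathbb EV\to0$.*

*Proof.* Fix $\delta\in(0,1]$ and $s\in(0,1/2]$, and put $\zeta=\delta/\sqrt{nd}$.

*Thinning.* Delete each edge of $A$ independently with probability $\zeta_{xy}=\zeta(f_x+f_y)/2$. Use primes for the resulting graph. Its edges are independent with probabilities $P'_{xy}=P_{xy}(1-\zeta_{xy})$. The $\chi^2$ divergence of its law from that of $A$ is at most
$$\exp\Big(2\zeta^2\sum_{x<y}P_{xy}\Big)-1\le2\delta^2 .$$
By Cauchy–Schwarz,
$$|\mathbb EU'-\mathbb EU|\le\delta\sqrt{2\operatorname{Var}U}. \tag{7.4}$$

*A trial space.* Let $\Pi_s$ project onto the range of $(I-sF)\hat Q$, and put $\Lambda=\hat Q^T(I-sF)^2\hat Q\succeq I/4$. Expanding in $s$ gives
$$\operatorname{tr}(F\Pi_s)=U-2sV+O(s^2). \tag{7.5}$$
Because the columns of $\hat Q$ are eigenvectors,
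$$\ell:=\operatorname{tr}A(\hat\Pi-\Pi_s)=\operatorname{tr}(\Lambda^{-1}\hat Q^TA^f\hat Q),\qquad A^f_{xy}=\tfrac12s^2A_{xy}(f_x-f_y)^2 .$$
Bounding $\|A^f\|$ by its largest row sum gives $\mathbb E\ell\le Cs^2\omega\sqrt{d/n}$.

*Comparison.* The variational principle gives $\operatorname{tr}(A'\Pi_s)\le\operatorname{tr}(A'\hat\Pi')$ and $\operatorname{tr}(A\hat\Pi')\le\operatorname{tr}(A\hat\Pi)$. Adding them,
$$\operatorname{tr}\big((A-A')\hat\Pi'\big)-\operatorname{tr}\big((A-A')\Pi_s\big)\le\ell. \tag{7.6}$$
We condition the first term on $A'$ and the second on $A$. We have
$$\mathbb E[A-A'\mid A]=\tfrac12\zeta(FA+AF),\qquad \mathbb E[A_{xy}-A'_{xy}\mid A']=\zeta_{xy}P_{xy}\frac{1-A'_{xy}}{1-P'_{xy}} .$$
The last expression is within $2p\zeta(P_{xy}+A'_{xy})$ of $\zeta_{xy}P_{xy}$. So both conditional expectations equal $\zeta(FP+PF)/2$, up to errors of expected operator norm $o(\zeta d)$.

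For $E\in\{\hat\Pi',\Pi_s\}$,
$$|\operatorname{tr}(FPE)-d\operatorname{tr}(FE)|=|\operatorname{tr}(FLE)|\le2\sqrt{d\operatorname{tr}(LE)} .$$
Comparing with $\Pi$ in the variational principle gives
$$\operatorname{tr}(LE)\le d(1-\nu)+4\|W\|+4\|A'-P\|+\ell,$$
whose expectation is $o(d)$. Taking expectations in (7.6) and dividing by $\zeta d$, we obtain
$$\mathbb EU'-\mathbb E\operatorname{tr}(F\Pi_s)\le Cs^2\omega/\delta+o(1).$$
With (7.4) and (7.5), this becomes
$$\mathbb EV\le Cs\Big(1+\frac\omega\delta\Big)+\frac{C\delta}s\sqrt{\operatorname{Var}U}+o(1).$$
If $\operatorname{Var}U\to0$, take $\delta=1$. If $\omega\to0$, take $\delta=s^2$ and use $0\le U\le2$. In both cases let $n\to\infty$ and then $s\downarrow0$. ∎

*Proof of Theorem 3.5(c) and of necessity in (b).* Suppose either that $K^4/(nd)\to\infty$, or that $K^4\ge c\,nd$ along a subsequence on which the method is consistent. We show that $\hat S\to2$. In the second case this is a contradiction.

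By (7.3), $\nu\to1$. Fix a small $\beta>0$. For a vertex $o$ of $\mathbb G$ put
$$f^o_x=\Big(1-\frac{\operatorname{dist}(o,x)}{\beta K}\Big)_+,$$
where the distance is to the vertex carrying node $x$. Lemma 7.2 applies with $\omega=\sqrt{nd}/(\beta K)^2$. Indeed, $\omega\to0$ in the first case. In the second, $\omega=O(1)$, and consistency gives $\operatorname{Var}U_o\to0$. Since the lemma holds for every sequence of centers, $\max_o\mathbb EV_o\to0$.

Packing disjoint balls along a diameter shows that $f^o$ is supported on at most $C\beta n$ nodes. Also,
$$\|F\hat Q\|_F^2=V_o+\|\hat Q^TF\hat Q\|_F^2\le V_o+U_o^2 .$$
Writing $\hat Q_x$ for the rows of $\hat Q$, Cauchy–Schwarz gives
$$\sum_xf_x^o\|\hat Q_x\|\le C\sqrt{\beta n}\,\big(\sqrt{V_o}+U_o\big).$$

Now average over $o$. Each $f^o_x$ has the same average $\bar f$, and $\bar f\ge c\beta^3$ for large $n$ by (7.1). The average of $U_o$ is $2\bar f$. Hence, for $j=1,2$,
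$$\|\hat Q^Tv_j\|\le n^{-1/2}\sum_x\|\hat Q_x\|\le C\sqrt\beta+o_P(1).$$
As $\beta$ is arbitrary, $\hat S=2-\sum_j\|\hat Q^Tv_j\|^2\to2$ in probability. ∎

## 8. Summary and discussion

Random degree fluctuations act on $A$ as a potential, and slowly varying population eigenvectors amplify their effect by inverse eigengaps. Normalization cancels this amplification. A two class blockmodel has no slow eigenvectors inside its classes, which is why the gain there is only a constant. In cell models the gain has order $1+K^4/n$ up to a logarithmic factor from the threshold $K^4\asymp nd$, where the unnormalized method loses consistency.

Several points remain open. We have not proved a converse for arbitrary transitive $P$, nor the exact variance formula within a logarithmic factor of the threshold. The negative result concerns the embedding and its class centers, and does not exclude recovering the classes from very small eigenvector entries by a nonlinear rule. Finally, the symmetry is used to equate the medians of all Katz scores. Unequal classes or irregular geometries would need another way to control the eigenvalue shift.
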